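# A Short Proof of the Lee–Kwon Theorem on Robust Combinatorial Optimization with Cardinality Constrained Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lee and Kwon proved that a robust 0–1 problem with $n$ uncertain costs and an integer budget $1\le\Gamma\le n$ reduces to $\lceil (n-\Gamma)/2\rceil+1$ nominal problems. This note derives their theorem directly from the definition of the robust cost, using one elementary chain of inequalities. Neither linear programming duality nor the Bertsimas–Sim theorem is needed.

**Keywords:** robust combinatorial optimization; budgeted uncertainty; elementary proof

## 1 Robust combinatorial optimization problem

Write $N=\{1,\dots,n\}$, and fix a nonempty set $X\subseteq\{0,1\}^n$. A *nominal problem* asks for the minimum of a linear function over $X$. In the model of Bertsimas and Sim (2003), item $j$ has a cost $c_j\in\mathbb R$, which an adversary may raise by up to $d_j\ge0$. At most $\Gamma$ costs may be raised, where $\Gamma$ is an integer with $1\le\Gamma\le n$. The robust problem is

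$$
Z^*=\min_{\boldsymbol x\in X}R(\boldsymbol x),\qquad
R(\boldsymbol x)=\boldsymbol c^\top\boldsymbol x+\max_{S\subseteq N,\ |S|\le\Gamma}\ \sum_{j\in S}d_jx_j. \tag{1}
$$

Number the items so that

$$
d_1\ge d_2\ge\dots\ge d_n\ge d_{n+1}:=0, \tag{2}
$$

and for $l=1,\dots,n+1$ put

$$
G^l(\boldsymbol x)=\boldsymbol c^\top\boldsymbol x+\Gamma d_l+\sum_{j<l}(d_j-d_l)x_j,\qquad
G^l=\min_{\boldsymbol x\in X}G^l(\boldsymbol x). \tag{3}
$$

Computing $G^l$ takes one nominal problem. The sum in (3) is usually written over $j\le l$, which only adds a zero term.

Bertsimas and Sim (2003) dualized the inner maximum in (1) and found that $Z^*$ is the least of all $n+1$ values $G^l$. Park and Lee (2007) needed only $n-\Gamma+1$ of them, and Álvarez-Miranda et al. (2013) needed $n-\Gamma+2$. Lee and Kwon (2014) reached $\lceil(n-\Gamma)/2\rceil+1$. Their proof starts from the Bertsimas–Sim theorem, computes the differences $G^{l+1}(\boldsymbol x)-G^l(\boldsymbol x)$, and discards indices through three lemmas.

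The closest later work I know is by Büsing et al. (2023), whose argument I summarize from memory. They start from the dual formulation, characterize the interval of optimal dual values for a fixed $\boldsymbol x$, and use it to filter the candidates. The idea of fixing $\boldsymbol x$ and finding several indices that are optimal for it is therefore already present there, and implicitly in Lee and Kwon (2014).

Inequality (5) below is also standard. It is the easy half of the threshold formula for the sum of the $\Gamma$ largest entries of a vector; see Ogryczak and Tamir (2003), or Chakrabarty and Swamy (2019), who place the threshold at the $\Gamma$-th largest entry.

What this note observes is that this easy inequality yields the whole Lee–Kwon theorem. If the $\Gamma$-th selected item has index $p$, the inequality is tight for both $l=p$ and $l=p+1$, so every second index is enough. None of the cited results is used in the proof.

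## 2 New Proof

The index set of Lee and Kwon is

$$
\mathcal L=\bigl(\{\Gamma+1,\Gamma+3,\Gamma+5,\dots\}\cap N\bigr)\cup\{n+1\}. \tag{4}
$$

It contains $p$ or $p+1$ whenever $\Gamma\le p\le n$.

**Lemma 1.** For every $\boldsymbol x\in\{0,1\}^n$, we have $R(\boldsymbol x)=\min_{l\in\mathcal L}G^l(\boldsymbol x)$.

*Proof.* Let $A=\{j:x_j=1\}$. Only sets $S\subseteq A$ matter in (1). For any such $S$ with $|S|\le\Gamma$ and any $l\in\mathcal L$,

$$
\sum_{j\in S}d_j\ \le\ \Gamma d_l+\sum_{j\in S}(d_j-d_l)\ \le\ \Gamma d_l+\sum_{j\in A,\ j<l}(d_j-d_l). \tag{5}
$$

The first step holds because $|S|d_l\le\Gamma d_l$. The second holds because $d_j-d_l$ is nonnegative for $j<l$ and nonpositive for $j\ge l$. Thus $R(\boldsymbol x)\le G^l(\boldsymbol x)$, and it remains to find one pair $S,l$ with equality throughout (5).

If $|A|<\Gamma$, take $S=A$ and $l=n+1$, so that $d_l=0$. Otherwise let $S$ consist of the first $\Gamma$ elements of $A$. Its last element $p$ is at least $\Gamma$, so we can take $l\in\mathcal L\cap\{p,p+1\}$. The first step is then an equality because $|S|=\Gamma$. So is the second, because its two sums differ at most by the term $j=l$, which is zero. □

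**Theorem 1** (Lee and Kwon, 2014). For every nonempty $X\subseteq\{0,1\}^n$ and every integer $1\le\Gamma\le n$, with the deviations ordered as in (2),

$$
Z^*=\min_{l\in\mathcal L}G^l,\qquad |\mathcal L|=\left\lceil\frac{n-\Gamma}{2}\right\rceil+1 .
$$

Hence (1) can be solved through $\lceil(n-\Gamma)/2\rceil+1$ nominal problems.

*Proof.* Minimize the identity of Lemma 1 over $X$ and exchange the two minima. If $l\in\mathcal L$ and $\boldsymbol x\in X$ attain the joint minimum, then $R(\boldsymbol x)\le G^l(\boldsymbol x)=Z^*$, so $\boldsymbol x$ solves (1). Finally, $\mathcal L$ consists of $n+1$ and every second one of the $n-\Gamma$ integers $\Gamma+1,\dots,n$, starting with the first. □

Ties among the $d_j$, zero deviations, negative costs and the case $\Gamma=n$ need no separate treatment. Table 1 sets the argument beside the earlier ones.

**Table 1:** Three routes to Theorem 1

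| Proof | Starting point | Remaining steps |
|---|---|---|
| Lee and Kwon (2014) | Bertsimas–Sim theorem, proved by duality | Difference formulas; monotonicity for fixed $\boldsymbol x$; removal of $l\le\Gamma$; comparison of each $G^l$ with its neighbors |
| Büsing et al. (2023) | Dual formulation of (1) | Characterization of the optimal dual values; filtering of the candidates |
| This note | Definition (1) | Inequality (5), and one choice of $S,l$ that makes it tight |

## 3 Concluding Remarks

The factor of two in Theorem 1 comes from the vanishing of the term $j=l$ in (5). The proof is complete at this point. As a separate remark, Lemma 1 uses as few affine functions as possible when $d_\Gamma>d_{\Gamma+1}>\dots>d_n>0$.

To see this, suppose that $R$ is the minimum of $m$ affine functions on all of $\{0,1\}^n$. Subtracting $\boldsymbol c^\top\boldsymbol x$ from each, we may assume $\boldsymbol c=\boldsymbol 0$. For $p=\Gamma,\dots,n+1$, let $\boldsymbol y^p$ have support $\{1,\dots,\Gamma-1\}\cup\{p,\dots,n\}$. Then $R(\boldsymbol y^p)=D+d_p$, where $D=d_1+\dots+d_{\Gamma-1}$.

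Suppose one of the functions, $a$, agreed with $R$ at $\boldsymbol y^p,\boldsymbol y^q,\boldsymbol y^r$ with $p<q<r$. The vector $\boldsymbol z=\boldsymbol y^p-\boldsymbol y^q+\boldsymbol y^r$ is binary, and its first $\Gamma$ selected items are $1,\dots,\Gamma-1,p$. Therefore

$$
a(\boldsymbol z)=D+d_p-d_q+d_r<D+d_p=R(\boldsymbol z),
$$

which contradicts $a\ge R$. Each function thus agrees with $R$ at no more than two of the $n-\Gamma+2$ points, and $m\ge\lceil(n-\Gamma)/2\rceil+1$.

This bound concerns representations valid on the whole cube. It does not restrict adaptive algorithms or those that exploit a particular $X$. Tan and Gao (2026) give a related lower bound for sets of dual candidates in a min–max–min model.

## References

Álvarez-Miranda, E., Ljubić, I., and Toth, P. (2013). A note on the Bertsimas & Sim algorithm for robust combinatorial optimization problems. *4OR*, 11(4):349–360.

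Bertsimas, D. and Sim, M. (2003). Robust discrete optimization and network flows. *Mathematical Programming*, 98(1):49–71.

Büsing, C., Gersing, T., and Koster, A. M. C. A. (2023). A branch and bound algorithm for robust binary optimization with budget uncertainty. *Mathematical Programming Computation*, 15(2):269–326.

Chakrabarty, D. and Swamy, C. (2019). Approximation algorithms for minimum norm and ordered optimization problems. In *Proceedings of STOC 2019*. arXiv:1811.05022.

Lee, T. and Kwon, C. (2014). A short note on the robust combinatorial optimization problems with cardinality constrained uncertainty. *4OR*, 12(4):373–378.

Ogryczak, W. and Tamir, A. (2003). Minimizing the sum of the $k$ largest functions in linear time. *Information Processing Letters*, 85(3):117–122.

Park, K. and Lee, K. (2007). A note on robust combinatorial optimization problem. *International Journal of Management Science*, 13(1):115–119.

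Tan, X. and Gao, C. (2026). Joint parameter decomposition and exact algorithms for min–max–min robust combinatorial optimization under budgeted uncertainty. arXiv:2612.32152.
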